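# The Price of Polynomial Restarts in Krylov Methods for Eigenvalue Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial restart with $k$ shifts replaces a Krylov subspace of dimension $m+k$ by one of dimension $m$. This paper asks how much accuracy the best possible shifts must give up, as measured by the largest canonical angle with a desired invariant subspace of dimension $m$. For Hermitian and unitary matrices they give up nothing: for every starting vector and every $k$, some restarted subspace attains exactly the angle of the full subspace. A normal matrix has this property if and only if a circle or line separates the desired eigenvalues from the others, with eigenvalues of both kinds allowed on the curve.

For arbitrary normal matrices, the best restart multiplies the tangent of the angle by a factor bounded in terms of $m$ alone. The worst factor is $\sqrt3$ when $m=2$, and it grows like $\sqrt m$ up to logarithms. The lossless property extends to nonnormal matrices under a numerical range condition, while examples show that no bound in terms of $m$ holds for all matrices. The filters depend on the desired subspace, so these results describe what restarting can achieve and do not supply an algorithm.

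**Key words.** Krylov subspaces, polynomial restarts, containment gap, indefinite inner products, plank theorems

**AMS subject classification.** 15A18, 15A63, 47B50, 65F15

## 1. Introduction

Large eigenvalue problems seldom leave room to store a long Krylov basis. Practical algorithms therefore prune the subspace
$$\mathcal K_\ell(A,v)=\operatorname{span}\{v,Av,\dots,A^{\ell-1}v\}$$
by replacing $v$ with $\Phi(A)v$, where $\Phi$ is a polynomial filter whose roots are called *shifts* [14]. If $m$ eigenvalues are sought and $k$ shifts have been applied in all, the smallest useful restarted subspace is $\mathcal K_m(A,\Phi(A)v)$. It lies inside $\mathcal K_{m+k}(A,v)$, which the same matrix-vector products would have built without restarts.

For $m=1$, the setting of Saad's bound [13], pruning need cost nothing, since every vector of the full subspace has the form $\Phi(A)v$. For $m>1$ one expects a cost. The $m$-dimensional subspaces of $\mathcal K_{m+k}(A,v)$ depend on $mk$ parameters, and the filter has only $k$. Moreover, the best approximations to different eigenvectors come from different polynomials, whereas a restart forces a common factor on them.

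Beattie, Embree, and Rossi [2] and Beattie, Embree, and Sorensen [3] bounded the gap between an invariant subspace and full or restarted Krylov subspaces. The latter paper shows that restarted subspaces of dimension $2m$, with shifts taken from potential theory, recover the asymptotic rate of its bound for the full iteration. Embree, Loe, and Morgan applied this analysis to polynomial preconditioning [9]. These results compare upper bounds, whose constants depend on the spectrum and on $v$. They do not compare the gaps themselves. For symmetric matrices and exterior eigenvalues, Casulli, Kressner, and Shao [5] recently gave a practical method that tracks the full iteration to a prescribed tolerance. It keeps extra vectors, whose number grows logarithmically as the tolerance or spectral gap shrinks, and it abandons the Krylov structure. Particular shift strategies are also known to fail [8]. None of this work determines whether a loss is inherent in polynomial restarting.

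We compare the two gaps directly, for the same matrix, starting vector, and number of steps. Our first main result shows that they are equal for an optimal filter whenever $A$ is normal and a circle or line separates the desired eigenvalues from the rest. Eigenvalues may lie on the curve, so this includes any selection of eigenvalues of a Hermitian or unitary matrix. Our second result shows that this condition is necessary among normal matrices. Our third bounds the loss for all normal matrices, independently of the spectrum, the starting vector, and $k$. The bound has the correct order in $m$ up to a factor $\log^{3/2}m$.

The first result rests on the classical fact that a self-adjoint or dissipative operator in an indefinite inner product has a maximal semidefinite invariant subspace [11, 12]. The third combines a trace estimate in the spirit of Berger and Shaw [4] with Ball's complex plank theorem [1] and a random correction process suggested by the algorithm of Moser and Tardos [10].

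Throughout, $\|\cdot\|$ is the two-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal P_k$ is the space of complex polynomials of degree at most $k$. Forms are linear in their first argument, and $Q(p)$ abbreviates $Q(p,p)$.

## 2. Containment Gaps of Full and Restarted Krylov Subspaces

Following [3], divide the distinct eigenvalues of $A$ into *good* and *bad* ones, with spectral projections $P_g$ and $P_b$. The target is the maximal reachable invariant subspace $\mathcal U_g=\operatorname{span}\{A^jP_gv:j\ge0\}$, of dimension $m\ge1$. Define $\mathcal U_b$ in the same way, and let $\alpha_g$ and $\alpha_b$ be the minimal polynomials of $A$ on these two subspaces.

Every subspace of interest lies in $\mathcal U_g\oplus\mathcal U_b$, which is the maximal Krylov subspace generated by $v$ [3, Lem. 2.1]. We restrict $A$ to this space, which preserves normality, and call its dimension $n$. If $k\ge n-m$, the filter $\alpha_b$ produces $\mathcal U_g$ exactly. We therefore assume $1\le k<n-m$, so that $p\mapsto p(A)v$ is injective on $\mathcal P_{m+k-1}$.

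The containment gap
$$\delta(\mathcal U_g,\mathcal V)=\max_{0\ne u\in\mathcal U_g}\ \min_{x\in\mathcal V}\frac{\|u-x\|}{\|u\|}$$
is the sine of the largest canonical angle. Write $t(\mathcal V)$ for the tangent of that angle, and set
$$t_k=t\big(\mathcal K_{m+k}(A,v)\big),\qquad \widehat t_k=\min_{0\neq\Phi\in\mathcal P_k}t\big(\mathcal K_m(A,\Phi(A)v)\big).$$
The minimum exists by compactness, and $\widehat t_k\ge t_k$. We call restarting *lossless* when equality holds.

Let $\Pi$ be the orthogonal projection onto $\mathcal U_g$. For $0\le t<\infty$, define the Hermitian form
$$[x,y]_t=t^2\langle\Pi x,y\rangle-\langle(I-\Pi)x,y\rangle .$$

**Lemma 2.1.** *We have $t(\mathcal V)\le t$ if and only if $[\cdot,\cdot]_t$ is nonnegative on some $m$-dimensional subspace of $\mathcal V$.*

*Proof.* Both statements fail if $\dim\mathcal V<m$. Otherwise $\delta(\mathcal U_g,\mathcal V)$ is the minimum of $\delta(\mathcal U_g,\mathcal S)$ over $m$-dimensional $\mathcal S\subseteq\mathcal V$, attained when $\mathcal S$ contains the projection of $\mathcal U_g$ onto $\mathcal V$. The gap is symmetric for subspaces of equal dimension, so $t(\mathcal S)$ is the maximum of $\|(I-\Pi)x\|/\|\Pi x\|$ over nonzero $x\in\mathcal S$. □

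### 2.1. Representation by Partial Fractions

Suppose in this subsection that $\mathcal U_b\perp\mathcal U_g$ and that $A$ is normal on $\mathcal U_b$. Let $\nu$ be the measure that assigns mass $|\alpha_g(\mu)v_\mu|^2$ to each bad eigenvalue $\mu$, where $v_\mu$ is the component of $v$ along the unit eigenvector. Choose $\psi_1,\dots,\psi_m\in\mathcal P_{m-1}$ so that the vectors $\psi_i(A)P_gv$ are orthonormal, and put $y_i=\psi_i/\alpha_g$. Each $p\in\mathcal P_{m+k-1}$ has a unique expansion
$$p/\alpha_g=w+\sum_i c_iy_i,\qquad w\in\mathcal P_{k-1},$$
and then $\|\Pi p(A)v\|=\|c\|$ and $\|(I-\Pi)p(A)v\|=\|p/\alpha_g\|_{L^2(\nu)}$.

Let $R$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal P_{k-1}$, and define $T:\mathbb C^m\to L^2(\nu)$ by $Te_i=(I-R)y_i$. A filter that vanishes at a good eigenvalue gives an infinite tangent. For any other filter, let $T_\Phi c$ be the unique element of $\Phi\mathcal P_{m-1}/\alpha_g$ with coefficient vector $c$. Lemma 2.1 gives
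$$t_k=\|T\|,\qquad \widehat t_k=\min_\Phi\|T_\Phi\|.$$
Since $(I-R)T_\Phi=T$,
$$T_\Phi^*T_\Phi=T^*T+(RT_\Phi)^*(RT_\Phi). \tag{2.1}$$
Thus $\|T_\Phi\|^2\le\|T\|^2+\|T_\Phi\|_F^2-\|T\|_F^2$, and for $r\ge1$,
$$\|T_\Phi\|_F^2\le r\|T\|_F^2\quad\Longrightarrow\quad \widehat t_k^{\,2}\le\big(1+(r-1)m\big)\,t_k^2. \tag{2.2}$$

When $A$ itself is normal, with good eigenvalues $\lambda_1,\dots,\lambda_m$, we use eigenvectors as the basis of $\mathcal U_g$. Then
$$y_i=\frac{\gamma_i}{z-\lambda_i},\qquad T_\Phi e_i=\frac{\Phi\,y_i}{\Phi(\lambda_i)},\qquad (I-R)(\Psi y_i)=\Psi(\lambda_i)\,Te_i\quad(\Psi\in\mathcal P_k). \tag{2.3}$$
By varying $v$ and the phases of the eigenvectors, one obtains any nonzero constants $\gamma_i$ and any positive masses for $\nu$. Also $Te_i\ne0$, because $\gamma_i-(z-\lambda_i)w$ cannot vanish at $k+1$ points when $w\in\mathcal P_{k-1}$.

## 3. The Price of Polynomial Restarts

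Two questions organize this section.

> For which matrices does $\widehat t_k=t_k$ hold for every starting vector and every $k$?

Sections 3.1 and 3.2 answer this completely for normal matrices. The answer leads to the second question.

> When equality fails, how large can $\widehat t_k/t_k$ be?

### 3.1. Restarts with No Loss

By Lemma 2.1, we must replace an arbitrary nonnegative subspace of polynomials by one of the form $\Phi\mathcal P_{m-1}$. Invariant subspaces of companion matrices have this form, so we look for a companion matrix to which the inertia argument of [11] applies.

**Lemma 3.1.** *Let $d=m+k-1$, and let $Q$ be a Hermitian form on $\mathcal P_d$ that is nonnegative on some $m$-dimensional subspace.*

(a) *If $\operatorname{Im}Q(zp,p)\ge0$ for all $p\in\mathcal P_{d-1}$, then $Q$ is nonnegative on $\Phi\mathcal P_{m-1}$ for some nonzero $\Phi\in\mathcal P_k$ whose roots satisfy $\operatorname{Im}z\le0$.*

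(b) *If $Q(zp,p)$ is real and nonnegative for all such $p$, the roots can be taken in $(-\infty,0]$.*

*Proof.* Put $Q_\varepsilon(p,q)=Q(p,q)+\varepsilon\sum_{j=1}^{d+1}p(\zeta_j)\overline{q(\zeta_j)}$, with $\zeta_j=\mathrm ij$ in case (a) and $\zeta_j=j$ in case (b). For small $\varepsilon>0$ this form is nondegenerate and satisfies the hypotheses with strict inequalities for nonzero polynomials.

Define a sesquilinear form $B$ on $\mathcal P_d$ by
$$B(p,q)=Q_\varepsilon(zp,q),\qquad B(z^d,p)=\overline{B(p,z^d)},\qquad B(z^d,z^d)=\beta$$
for $p\in\mathcal P_{d-1}$ and $q\in\mathcal P_d$. Then
$$B(p+cz^d)=Q_\varepsilon(zp,p)+2\operatorname{Re}\big(\bar c\,B(p,z^d)\big)+\beta|c|^2 .$$
Define $M$ by $Q_\varepsilon(Mp,q)=B(p,q)$. Since $Mp=zp$ on $\mathcal P_{d-1}$, the operator $M$ is multiplication by $z$ modulo $\chi=z^{d+1}-Mz^d$.

In case (a) take $\beta=\mathrm i$, so that $\operatorname{Im}Q_\varepsilon(Mp,p)>0$ for all $p\neq0$. Then $M$ has no real eigenvalues. Let $\mathcal S_+$ and $\mathcal S_-$ be its spectral subspaces for the upper and lower half-planes. For $p\ne0$, the function $s\mapsto Q_\varepsilon(e^{\mathrm isM}p)$ is strictly decreasing, and it tends to zero as $s\to\pm\infty$ if $p\in\mathcal S_\pm$. Hence $Q_\varepsilon$ is positive definite on $\mathcal S_+$ and negative definite on $\mathcal S_-$.

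In case (b) take $\beta$ real and so large that $B$ is positive definite. Diagonalizing $B$ and $Q_\varepsilon$ simultaneously gives a basis of eigenvectors $p$ of $M$, with real eigenvalues $B(p)/Q_\varepsilon(p)$. The same conclusion follows for the spectral subspaces $\mathcal S_\pm$ of the positive and negative eigenvalues.

In both cases $m'=\dim\mathcal S_+\ge m$, because a positive subspace meets $\mathcal S_-$ trivially. Factor $\chi=\chi_+\chi_-$ according to the two groups of eigenvalues. Then
$$\mathcal S_+=\ker\chi_+(M)=\chi_-\mathcal P_{m'-1}\supseteq\chi_-\mathcal P_{m-1},\qquad \deg\chi_-=d+1-m'\le k.$$
Normalize $\chi_-$ in $\mathcal P_k$ and let $\Phi$ be a limit point as $\varepsilon\to0$. Nonnegativity passes to the limit, and so does the location of the roots, by Hurwitz's theorem. □

To apply the lemma, let $\ell_0,\ell_1$ be any basis of $\mathcal P_1$. The substitution $p\mapsto p^{[j]}=\ell_0^{\,j}\,p(\ell_1/\ell_0)$ is a linear bijection of $\mathcal P_j$. For $j=d$ it carries $\Phi\mathcal P_{m-1}$ onto $\Phi^{[k]}\mathcal P_{m-1}$. Assuming $t=t_k<\infty$, set
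$$Q(p,q)=[\,p^{[d]}(A)v,\ q^{[d]}(A)v\,]_t .$$
Then $Q(zp,p)=[\ell_1(A)x,\ell_0(A)x]_t$ with $x=p^{[d-1]}(A)v$. Lemmas 2.1 and 3.1 show that restarting is lossless whenever
$$\operatorname{Im}\,[\ell_1(A)x,\ell_0(A)x]_t\ge0\quad\text{for all }x. \tag{3.1}$$
The resulting shifts satisfy $\operatorname{Im}(\ell_1\overline{\ell_0})\le0$. In case (b) they satisfy $\ell_1\overline{\ell_0}\le0$.

From now on, lines count as circles. A circle *separates* the spectrum if the good eigenvalues lie in one of the two closed regions it bounds and the bad eigenvalues lie in the other.

**Theorem 3.2.** *Let $A$ be normal, and suppose a circle separates its spectrum, as is always the case for Hermitian or unitary $A$. Then $\widehat t_k=t_k$ for every $v$ and $k$. Equivalently,*
$$t\big(\mathcal K_{m+k}(A,v)\big)=\min_{0\ne\Phi\in\mathcal P_k}\ \max_{0\ne\psi\in\mathcal P_{m-1}}\frac{\|\psi(A)\Phi(A)P_bv\|}{\|\psi(A)\Phi(A)P_gv\|}. \tag{3.2}$$
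*Optimal shifts can be taken in the closed region containing the bad eigenvalues. If $A$ is Hermitian and an interval $[a,b]$ contains all the bad eigenvalues and no good ones, optimal shifts can be taken in $[a,b]$.*

*Proof.* Choose $\ell_1/\ell_0$ to map the good region onto the closed upper half-plane. In orthonormal eigenvector coordinates,
$$[\ell_1(A)x,\ell_0(A)x]_t=t^2\sum_{\lambda\text{ good}}\ell_1(\lambda)\overline{\ell_0(\lambda)}\,|x_\lambda|^2-\sum_{\mu\text{ bad}}\ell_1(\mu)\overline{\ell_0(\mu)}\,|x_\mu|^2,$$
which gives (3.1). For the last assertion, note that $a<b$ since $n-m\ge2$. The choice $\ell_0=z-a$, $\ell_1=z-b$ makes this expression real and nonnegative, so Lemma 3.1(b) applies. □

For $\Phi=1$, the maximum in (3.2) is the starting vector constant in the bounds of [2, 3]. Minimizing that constant over filters thus gives the exact tangent for the *unrestarted* method. Since shifts can be applied one at a time, this accuracy is attainable without ever exceeding dimension $m+1$.

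Condition (3.1) does not require normality. Write
$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix}$$
with respect to $\mathcal U_g\oplus\mathcal U_g^\perp$.

**Corollary 3.3.** *If the numerical ranges of $A_{11}$ and $A_{22}$ lie at distance $\eta>0$, and $t_k$ is finite with $t_k\|A_{12}\|\le\eta$, then $\widehat t_k=t_k$.*

*Proof.* Numerical ranges are convex. After rotating and translating $A$, we may assume that they lie in $\operatorname{Im}z\ge\eta/2$ and $\operatorname{Im}z\le-\eta/2$, respectively. With $t=t_k$,
$$\operatorname{Im}[Ax,x]_t\ge\tfrac\eta2\big(t^2\|x_1\|^2+\|x_2\|^2\big)-t^2\|A_{12}\|\|x_1\|\|x_2\|\ge t\big(\eta-t\|A_{12}\|\big)\|x_1\|\|x_2\|\ge0.$$
This is (3.1) with $\ell_0=1$ and $\ell_1=z$. □

### 3.2. The Necessity of a Separating Circle

Without a separating circle, a single shift can already force a loss. For normal $A$ and $k=1$, a filter is a shift $\tau\in\mathbb C\cup\{\infty\}$, where $\infty$ stands for the constant filter. By (2.3),
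$$T_\tau e_i=y_i-y_i(\tau),\qquad Te_i=y_i-\mathsf E y_i, \tag{3.3}$$
where $\mathsf E$ denotes the mean with respect to normalized $\nu$.

Two consequences will be useful. First, $y_i$ may be any Möbius function with its pole at $\lambda_i$. The existence of a starting vector with $\widehat t_1>t_1$ is therefore invariant under Möbius transformations of the spectrum. Second, it suffices to find such a vector for a subset of the spectrum. Restoring the other eigenvalues, with small masses and small constants $\gamma_i$, changes $\|T\|$ arbitrarily little. It only adds rows and columns to each $T_\tau$, and so cannot decrease $\widehat t_1$.

**Theorem 3.4.** *If $A$ is normal and no circle separates its spectrum, then $\widehat t_1>t_1$ for some starting vector with a nonzero component in every eigenspace.*

*Proof.* Assign to each eigenvalue $z$ the vector $\pm(1,\operatorname{Re}z,\operatorname{Im}z,|z|^2)\in\mathbb R^4$, with the plus sign for good eigenvalues. The origin lies in the convex hull of these vectors, for otherwise a separating functional would define a separating circle.

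Take a minimal subset with a vanishing positive combination. Its rank is one less than its size, so it has at most five members. It contains at least two eigenvalues of each kind, since a small circle strictly separates one point from the rest. If it has four members, they lie on a circle. If it has five, they span $\mathbb R^4$ and no circle separates them. In that event, send the two eigenvalues of the less numerous kind to $0$ and $\infty$. The other three then form a triangle with $0$ in its interior. This leaves three cases.

*Case 1: good eigenvalues $0,\infty$ and bad eigenvalues $\mu_1,\mu_2,\mu_3$.* Choose $\beta_j>0$ with $\sum\beta_j\mu_j=0$. Let $\nu$ be the probability measure with masses $\nu_j$ proportional to $|\mu_{j'}-\mu_{j''}|^2/\beta_j$, where $\{j,j',j''\}=\{1,2,3\}$. The covariance of $z$ and $1/z$ is
$$\mathsf E(z/\bar z)-\mathsf Ez\,\overline{\mathsf E(1/z)}=-\sum_{j<l}\nu_j\nu_l\frac{|\mu_j-\mu_l|^2}{\bar\mu_j\bar\mu_l}=\text{const}\cdot\sum_j\beta_j\bar\mu_j=0 .$$
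We may therefore scale $y_1\propto1/z$ and $y_2\propto z$ so that $T^*T=I$. By (2.1) and (3.3), a lossless shift must satisfy $\tau=\mathsf Ez$ and $1/\tau=\mathsf E(1/z)$. Then $|\mathsf E(z/\bar z)|=1$, which places the $\mu_j$ on a line through $0$, a contradiction.

*Case 2: bad eigenvalues $0,\infty$ and good eigenvalues $\lambda_1,\lambda_2,\lambda_3$.* Choose $\beta_i>0$ with $\sum\beta_i=1$ and $\sum\beta_i\lambda_i=0$. Give $0$ and $\infty$ the masses $\varepsilon$ and $1-\varepsilon$, and take $y_i=\sqrt{\beta_i}\,\lambda_i/(\lambda_i-z)$. Put $X_i=\lambda_i/(\lambda_i-\tau)$. In a suitable orthonormal basis of $L^2(\nu)$ whose second member is $1$,
$$T_\tau e_i=\sqrt{\beta_i}\,\big(\sqrt{\varepsilon(1-\varepsilon)},\ \varepsilon-X_i\big)^T .$$
The first row of this matrix represents $T$. A lossless shift makes the second row orthogonal to the first and no longer than it. This means
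$$\sum\beta_iX_i=\varepsilon,\qquad \sum\beta_i|X_i|^2\le\varepsilon .$$
If such shifts exist along a sequence $\varepsilon\to0$, they are finite and tend to $\infty$. Expanding $X_i$ in powers of $1/\tau$ and using $\sum\beta_i\lambda_i=0$ gives $\sum\beta_i|\lambda_i|^2\le|\sum\beta_i\lambda_i^2|$. Again the three points lie on a line through $0$, a contradiction.

*Case 3: two good and two bad eigenvalues on a circle.* Map this circle to $|z|=1$ so that no eigenvalue goes to $0$ or $\infty$. A Möbius map acts linearly on the vectors above, up to positive factors, so the positive relation persists. It gives probability measures $\omega_g$ and $\omega_b$ on the two pairs with the same mean. Put
$$Q_0(f,g)=\int f\bar g\,d(\omega_g-\omega_b).$$
The signed measure annihilates $z^{-1}$, $1$, and $z$. These functions, together with either $z^2$ or $1/(z(z-\lambda))$ for $|\lambda|\ne1$, span all functions on the four points. Consequently
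$$Q_0(p_0+p_1z+p_2z^2)=2\operatorname{Re}(\kappa p_2\bar p_0)\ \text{ with }\kappa\ne0,\qquad g_\lambda:=Q_0\big(\tfrac1{z-\lambda},z\big)\neq0,$$
and $Q_0(\frac1{z-\lambda},1)=\lambda g_\lambda$.

Set $\rho_z=|z|^2$ for a bad eigenvalue and $\rho_z=|z|^{-2}$ for a good one. The unit circle does not separate the spectrum, so one eigenvalue has $\rho_z<1$ and another has $\rho_z>1$. Adjoin these two, and give them positive weights with $\sum\beta_z=1$ and $\sum\beta_z\log\rho_z=0$. By strict convexity of the exponential, we can choose $\eta$ with
$$1<\eta<\min\Big\{\sum\beta_z\rho_z,\ \sum\beta_z/\rho_z\Big\}.$$

Below, $\lambda$ and $\mu$ range over the adjoined good and bad eigenvalues, respectively. Represent $p\in\mathcal P_m$ by
$$f=\frac{p}{\prod(z-\lambda)}=q+\sum\frac{c_\lambda}{z-\lambda},\qquad q\in\mathcal P_2 .$$
There is a starting vector on our six eigenvalues for which the squared norms of the good and bad parts of $p(A)v$ are
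$$N_g(f)=\int|f|^2d\omega_g+\sum\frac{|c_\lambda g_\lambda|^2}{\varepsilon\beta_\lambda},\qquad N_b(f)=\int|f|^2d\omega_b+\varepsilon\sum\beta_\mu\Big|\frac{f(\mu)}{\mu}\Big|^2 .$$
Let $Q_\varepsilon=(1+\eta\varepsilon)N_g-N_b$. We show that $t_1^2\le1+\eta\varepsilon<\widehat t_1^{\,2}$ for small $\varepsilon>0$.

The block of $Q_\varepsilon$ in the variables $c_\lambda$ is positive definite. Its Schur complement on $\mathcal P_2$ is $Q_0+\varepsilon Q'+O(\varepsilon^2)$, where
$$Q'(q)=\eta\int|q|^2d\omega_g-\sum\beta_\mu\Big|\frac{q(\mu)}\mu\Big|^2-\sum\beta_\lambda\Big|\frac{Q_0(\frac1{z-\lambda},q)}{g_\lambda}\Big|^2 .$$
On $\mathcal P_2$ the form $Q_0$ has one positive and one negative eigenvalue, and its kernel is spanned by $z$. Since $Q'(z)=\eta-1>0$, the Schur complement has two positive eigenvalues. Thus $Q_\varepsilon$ has $m$ of them, and $t_1^2\le1+\eta\varepsilon$.

Now suppose that, along a sequence $\varepsilon\to0$, the form $Q_\varepsilon$ is nonnegative on the subspace restarted with shift $\tau$. We may assume $\tau\to\tau_*\in\mathbb C\cup\{\infty\}$. If $\tau_*\ne0,\infty$, then in the limit
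$$Q_0\big((z-\tau_*)(z-a)\big)=2\operatorname{Re}(\kappa\,\overline{\tau_*a})\ge0$$
for every $a$, which is false. For $\tau_*=0$ and $\tau_*=\infty$, respectively, consider the following members of the restarted subspace:
$$f=(z-\tau)\Big(z-\varepsilon\sum\frac{\beta_\lambda}{|\lambda|^2g_\lambda(z-\lambda)}\Big),\qquad f=\Big(1-\frac z\tau\Big)\Big(1-\varepsilon\sum\frac{\beta_\lambda\bar\lambda}{g_\lambda(z-\lambda)}\Big).$$
We have $Q_0((z-\tau)z)=Q_0(1-z/\tau)=0$ exactly. For the first function, $Q_\varepsilon(f)/\varepsilon$ therefore tends to
$$\eta-2\sum\frac{\beta_\lambda}{|\lambda|^2}+\sum\frac{\beta_\lambda}{|\lambda|^2}-\sum\beta_\mu|\mu|^2=\eta-\sum\beta_z\rho_z<0 .$$
For the second, the same expansion gives the limit $\eta-\sum\beta_z/\rho_z<0$. Either contradicts nonnegativity. □

### 3.3. Bounds for All Normal Matrices

Let $L_m$ be the supremum of $\widehat t_k/t_k$ over all normal matrices, all choices of good eigenvalues and starting vector with $\dim\mathcal U_g=m$, and all $k$. It is not evident that $L_m$ is finite, since losses might accumulate over many shifts. A count of dimensions prevents this.

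Let $A$ be normal, and regard $y=(y_1,\dots,y_m)$ in (2.3) as a row vector. For a positive definite $m\times m$ matrix $S$, set
$$G(\Phi)=\int|\Phi|^2\,y^*y\,d\nu,\qquad \sigma=ySy^*,\qquad \|\Phi\|_S^2=\operatorname{tr}\big(SG(\Phi)\big)=\int|\Phi|^2\sigma\,d\nu .$$
This is a norm on $\mathcal P_k$, since $\nu$ has more than $k$ atoms. Let $K_S(\lambda)$ be the maximum of $|\Phi(\lambda)|^2$ on its unit sphere.

**Lemma 3.5.** *We have $t_k^2\sum_iS_{ii}K_S(\lambda_i)\ge1$. If $S$ is diagonal, then also $\sum_i\|Te_i\|^2S_{ii}K_S(\lambda_i)\ge1$.*

*Proof.* Write $S=\sum_ls_ls_l^*$ and $f_l=ys_l$, so that $\sigma=\sum_l|f_l|^2$. Let $\phi_0,\dots,\phi_k$ be an orthonormal basis of $\mathcal P_k$ in $L^2(\sigma\nu)$. Let $w_1,\dots,w_k$ be an orthonormal basis of $\mathcal P_{k-1}$ in $L^2(\nu)$. Bessel's inequality in $L^2(\sigma\nu)$, applied to $w_j\bar f_l/\sigma$, gives
$$\sum_r\Big|\int\phi_rf_l\bar w_j\,d\nu\Big|^2\le\int|w_j|^2\frac{|f_l|^2}{\sigma}\,d\nu .$$
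Summing over $j$ and $l$ yields $\sum_{r,l}\|R(\phi_rf_l)\|^2\le k$, with norms in $L^2(\nu)$. On the other hand, $\sum_{r,l}\|\phi_rf_l\|^2=k+1$. With $\Lambda=\operatorname{diag}(\lambda_i)$, subtraction and (2.3) give
$$1\le\sum_{r,l}\|T\phi_r(\Lambda)s_l\|^2 .$$
Both assertions follow from $K_S(\lambda)=\sum_r|\phi_r(\lambda)|^2$, the second with $s_l=S_{ll}^{1/2}e_l$. □

To obtain one filter that is large at every good eigenvalue, we use Ball's complex plank theorem [1]: *if $u_1,\dots,u_m$ are unit vectors in a complex Hilbert space and $\theta_i\ge0$ sum to $1$, then some unit vector $x$ satisfies $|\langle x,u_i\rangle|^2\ge\theta_i$ for all $i$.*

**Theorem 3.6.** *For every normal $A$, every $v$, and every $k$,*
$$\widehat t_k\le\sqrt{m^2-m+1}\ t_k .$$

*Proof.* Put $a_i=\|Te_i\|$, $a=\sum a_i$, and $\theta_i=a_i/a$. For $S=\operatorname{diag}(s)$, the numbers $K_S(\lambda_i)$ are positive and continuous on the closed simplex of probability vectors $s$. Apply Brouwer's theorem to the map that sends $s$ to the probability vector proportional to $\big(\theta_i/(a_i^2K_S(\lambda_i))\big)_i$. A fixed point has positive entries and satisfies $a_i^2s_iK_S(\lambda_i)=c\,\theta_i$. Lemma 3.5 gives $c\ge1$.

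Ball's theorem, applied to the normalized evaluation functionals, provides $\Phi$ with $\|\Phi\|_S=1$ and
$$|\Phi(\lambda_i)|^2\ge\theta_iK_S(\lambda_i)\ge\frac1{a^2s_i}.$$
Hence $\|T_\Phi\|_F^2\le a^2\|\Phi\|_S^2\le m\|T\|_F^2$. Now apply (2.2). □

### 3.4. Establishing the Growth Rate of $L_m$

Section 4.2 shows that Theorem 3.6 is sharp for $m=2$. For large $m$ it can be improved. We first construct $m$ filters that work well on average, and then merge them into one.

**Lemma 3.7.** *For normal $A$ there are $\Phi_1,\dots,\Phi_m\in\mathcal P_k$ with $\Phi_j(\lambda_j)\neq0$ such that*
$$\sum_iG(\Phi_i)\preceq2m\,t_k^2\operatorname{diag}\big(|\Phi_j(\lambda_j)|^2\big),\qquad |\Phi_i(\lambda_j)|\le\sqrt m\,|\Phi_j(\lambda_j)|\quad\text{for all }i,j.$$

*Proof.* Let $\mathcal C$ be the set of Hermitian matrices $H$ such that
$$H\succeq\sum_ia_i\big(G(\Psi_i)-mt_k^2e_ie_i^*\big)$$
for some probability vector $a$ and some $\Psi_i\in\mathcal P_k$ with $\Psi_i(\lambda_i)=1$. This set is convex, because $G$ is convex in the semidefinite order.

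Suppose $0\notin\overline{\mathcal C}$. Then some Hermitian $S$ satisfies $\inf_{\mathcal C}\operatorname{tr}(SH)>0$. Necessarily $S\succeq0$. Since traces are bounded below on $\mathcal C$, we may add a small multiple of $I$ and assume $S\succ0$. Taking $a=e_i$ and minimizing over $\Psi_i$ gives $1/K_S(\lambda_i)>mt_k^2S_{ii}$ for each $i$. This contradicts Lemma 3.5.

Along a sequence in $\mathcal C$ tending to $0$, the polynomials $\sqrt{a_i}\,\Psi_i$ are bounded, as one sees by taking traces. A limit point satisfies $\sum_j|\Phi_j(\lambda_j)|^2=1$ and the first required inequality without the factor $2$. The left side of that inequality has positive diagonal, so every $\Phi_j(\lambda_j)$ is nonzero.

Finally, let $b_j=\max_i|\Phi_i(\lambda_j)|$. Simultaneously for all $j$ with $b_j>\sqrt m\,|\Phi_j(\lambda_j)|$, replace $\Phi_j$ by $\Phi_i/\sqrt m$, where $i$ attains the maximum. This at most doubles $\sum_i|\Phi_i|^2$ pointwise and decreases no $|\Phi_j(\lambda_j)|$. Afterward, $|\Phi_i(\lambda_j)|\le b_j\le\sqrt m\,|\Phi_j(\lambda_j)|$. □

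A Gaussian combination of these filters may be very small at some good eigenvalue. The next lemma avoids this while retaining Gaussian tails. Here $C$ denotes an absolute constant, which may change from line to line.

**Lemma 3.8.** *Let $m\ge2$, and let $M\in\mathbb C^{m\times m}$ have unit diagonal and entries of modulus at most $\sqrt m$. There are $N\le C\log^2m$ and a random vector $\xi\in\mathbb C^m$ such that*
$$\Pr\Big\{\min_j|(M\xi)_j|\ge\tfrac15\Big\}\ge\tfrac12,\qquad \mathbb E\exp\frac{|u^*\xi|^2}{2N}\le2\quad\text{whenever }\|u\|=1 .$$

*Proof.* Let $q=\lceil\log_2(2m)\rceil$. Choose an integer $N\le C\log^2m$ with $N\ge1+qh$, where $h=\lceil2\log(2m^{3/2}N)\rceil$.

Start from $\xi=0$. While some $|(M\xi)_j|<1/5$, take the least such $j$ and add to $\xi_j$ an independent uniform point of the unit circle. Call this a $j$-step. Stop also if some index has been used $N$ times. The process takes at most $mN$ steps, and $|(M\xi)_j|\le m^{3/2}N$ throughout.

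Fix $j$, and condition on the history through some $j$-step. At that moment $|(M\xi)_j|\ge4/5$. The mean of $\log|a+be^{\mathrm i\theta}|$ over $\theta$ is $\log\max(|a|,|b|)$. Hence $\log|(M\xi)_j|$ is thereafter a submartingale, and each further $j$-step raises its conditional mean by at least $\log5>1$. The expected number of further $j$-steps is therefore at most $\log(2m^{3/2}N)$.

By Markov's inequality, $h$ more $j$-steps occur with conditional probability at most $1/2$. Iterating, index $j$ is used $N$ times with probability at most $2^{-q}\le1/(2m)$. A union bound proves the first assertion.

Let $n_j$ count the $j$-steps taken so far. The mean of $\exp\operatorname{Re}(ae^{\mathrm i\theta})$ is at most $e^{|a|^2/4}$, so $\exp\big(\operatorname{Re}u^*\xi-\frac14\sum n_j|u_j|^2\big)$ is a supermartingale. Thus the final vector satisfies $\mathbb E\exp(\operatorname{Re}u^*\xi)\le e^{N\|u\|^2/4}$ for every $u$. For a unit vector $u$, apply this to $\sqrt{2/N}\,gu$ and average over a standard complex Gaussian $g$. The left side becomes $\mathbb E\exp(|u^*\xi|^2/(2N))$, and the right side becomes $\mathbb Ee^{|g|^2/2}=2$. □

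Apply Lemma 3.8 with $M_{ji}=\Phi_i(\lambda_j)/\Phi_j(\lambda_j)$, and put
$$\Phi=\sum_i\xi_i\Phi_i,\qquad \varrho=\sum_i|\Phi_i|^2,\qquad \widetilde y_j=y_j/\Phi_j(\lambda_j).$$
By Lemma 3.7, the matrix $\int\varrho\,\widetilde y^*\widetilde y\,d\nu$ has norm at most $2mt_k^2$ and trace at most $2m^2t_k^2$. Since $\max(s,0)\le e^s$, the exponential moment bound gives, at each point $z$,
$$\mathbb E\big(|\Phi|^2-2N\varrho\log m\big)_+\le4N\varrho/m .$$
Bound $|\Phi|^2$ by $2N\varrho\log m$ plus this excess. Estimating the first contribution by its norm and the second by its trace, we obtain
$$\mathbb E\,\Big\|\int|\Phi|^2\,\widetilde y^*\widetilde y\,d\nu\Big\|\le4Nm(\log m+2)\,t_k^2 .$$
With probability at least $1/2$, we have $|\Phi(\lambda_j)|\ge|\Phi_j(\lambda_j)|/5$ for all $j$. For some outcome in this event, the norm above is at most twice the stated bound. For that outcome, (2.3) gives $\|T_\Phi\|^2\le200\,Nm(\log m+2)\,t_k^2$. Together with the examples of section 4.2, this proves our main result for general normal matrices.

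**Theorem 3.9.** *We have $L_2=\sqrt3$, and for all $m\ge2$,*
$$\tfrac16\sqrt m\ \le\ L_m\ \le\ C\sqrt m\,\log^{3/2}m .$$

The upper bound also holds for the ratio of the gaps, since $\widehat t_k\ge t_k$. An invertible map with condition number $\kappa$ changes any gap by at most a factor $\kappa$. Hence, if $A$ has an eigenvector matrix with condition number $\kappa$, the best restarted gap is at most $\kappa^2L_m$ times the full gap, for every $v$ and $k$.

## 4. Examples

The following examples supply the lower bounds in Theorem 3.9 and show the role of our hypotheses.

### 4.1. A Hermitian Example

Interlacing good and bad eigenvalues can require complex shifts. Take $A=\operatorname{diag}(-3,-1,1,3)$ and $v=(1,3,3,1)^T$, with good eigenvalues $-1$ and $3$. For $p=p_0+p_1z+p_2z^2$,
$$[p(A)v,p(A)v]_1=24\operatorname{Re}\big(\bar p_1(3p_2-p_0)\big).$$
This form has one positive, one negative, and one zero eigenvalue, so $t_1=1$. Every two-dimensional nonnegative subspace contains the kernel, which is spanned by $z^2+3$. The lossless shifts are therefore $\pm\mathrm i\sqrt3$, and every real shift loses accuracy.

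### 4.2. Normal Examples

Take
$$A=\operatorname{diag}(1,-1,0,\mathrm i\sqrt3,-\mathrm i\sqrt3),\qquad v=(\sqrt3,\sqrt3,4,1,1)^T/\sqrt{48},$$
with good eigenvalues $\pm1$. In the variable $u=(1-z)/(1+z)$, the measure $\nu$ is the uniform probability measure on the cube roots of unity. In (3.3) we may take $y_1=1/u$ and $y_2=u$. Then
$$T^*T=I,\qquad \|T_\tau\|^2=1+|u(\tau)|^2+|u(\tau)|^{-2}\ge3 .$$
The full subspace makes an angle of $45^\circ$ with $\mathcal U_g$, and the best restarted subspace makes an angle of $60^\circ$. With Theorem 3.6, this gives $L_2=\sqrt3$.

For general $m$, choose distinct $\lambda_1,\dots,\lambda_m$ from a centered $\lceil\sqrt m\rceil\times\lceil\sqrt m\rceil$ grid of unit spacing, so that $|\lambda_i|\le\sqrt{m/2}$. Let $D_i$ be the closed disk of radius $1/3$ about $\lambda_i$, and take $y_i=1/(3(z-\lambda_i))$. Runge's theorem provides polynomials $w_i$ within $1/(10m)$ of $0$ on $D_i$ and within $1/(10m)$ of $y_i$ on the other disks. Choose $k$ greater than all their degrees. On each circle $\partial D_i$, place $k+1$ equally spaced bad eigenvalues, each of mass $1/(k+1)$.

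The functions equal to $y_i$ on $\partial D_i$ and to zero elsewhere are orthonormal in $L^2(\nu)$. The matrix with columns $y_i-w_i$ differs from this orthonormal system by at most $1/10$ in Frobenius norm. Hence $t_k\le1.1$.

For any filter that is nonzero at the $\lambda_i$, the operator $zT_\Phi-T_\Phi\Lambda$ has rank one, with columns $\Phi/(3\Phi(\lambda_i))$. The value $\Phi(\lambda_i)$ is the mean of $\Phi$ over the points on $\partial D_i$, so $\|\Phi\|_{L^2(\nu)}^2\ge\sum|\Phi(\lambda_i)|^2$. Therefore
$$\big(\sqrt{2m}+\tfrac13\big)\|T_\Phi\|\ge\|zT_\Phi-T_\Phi\Lambda\|\ge\frac13\Big(\sum_i|\Phi(\lambda_i)|^2\sum_i|\Phi(\lambda_i)|^{-2}\Big)^{1/2}\ge\frac m3 .$$
It follows that $\widehat t_k/t_k\ge\sqrt m/6$.

### 4.3. Defective Examples

Nonnormality in the bad block can make a single shift arbitrarily costly. Let $A=\operatorname{diag}(1,2)\oplus A_b$, with good eigenvalues $1$ and $2$, where
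$$A_be_1=\varepsilon^{-1}e_2,\qquad A_be_2=\varepsilon e_3,\qquad A_be_3=0 .$$
For $v=(1,1,\varepsilon,0,0)^T$ and $p\in\mathcal P_2$, we have $p(A)v=(p(1),p(2),\varepsilon p_0,p_1,\varepsilon p_2)^T$. The span of $1$ and $z^2$ gives $t_1=O(\varepsilon)$. Now let $\Phi=a+bz$ with $\max(|a|,|b|)=1$. One of $\Phi$ and $z\Phi$ has $|p_1|=1$, while both have good part of norm less than $7$. Thus $\widehat t_1\ge1/7$.

Nonnormality confined to the good block is milder. The following bound uses the volume sampling identity of [6, 7].

**Proposition 4.1.** *If $\mathcal U_b\perp\mathcal U_g$ and $A$ is normal on $\mathcal U_b$, then $\widehat t_k\le\sqrt{1+km}\ t_k$.*

*Proof.* Identify $L^2(\nu)$ with $\mathbb C^{n-m}$ by weighting the point values, and let the columns of $V$ be an orthonormal basis of $\mathcal P_{k-1}$. For a set $J$ of $k$ bad eigenvalues, let $\Phi_J$ have roots $J$, and let $V_J$ consist of the corresponding rows of $V$. The vector $T_{\Phi_J}e_i$ vanishes on $J$ and differs from $Te_i$ by an element of the range of $V$. The minor of $[V\ \ Te_i]$ on rows $J\cup\{\mu\}$ is therefore $\pm(T_{\Phi_J}e_i)_\mu\det V_J$. The Cauchy–Binet formula gives
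$$\sum_J|\det V_J|^2\,\|T_{\Phi_J}\|_F^2=(k+1)\|T\|_F^2,\qquad\sum_J|\det V_J|^2=1 .$$
So some $\Phi_J$ satisfies the hypothesis of (2.2) with $r=k+1$. □

The order $\sqrt k$ is attained already for $m=2$. Let $q=k+1$, and take
$$A=\begin{pmatrix}0&1/(q\varepsilon)\\0&0\end{pmatrix}\oplus\operatorname{diag}\Big(\frac1{j\pm\varepsilon}\Big)_{j=1}^q,$$
with good eigenvalue $0$. Put $\omega(z)=\prod_{j=1}^q(1-jz)$ and $v=\omega(A)^{-1}\big(0,1,(2q)^{-1/2},\dots,(2q)^{-1/2}\big)^T$. For $p\in\mathcal P_q$ and $u=1/z$, expand
$$p/\omega=a+\varepsilon\sum_j\frac{c_j}{u-j}.$$
The squared norms of the good and bad parts of $p(A)v$ are
$$|a|^2+\frac{|\sum c_j|^2}{q^2}\qquad\text{and}\qquad\big(1+O(\varepsilon)\big)\Big(|a|^2+\frac{\|c\|^2}q\Big).$$
Taking all $c_j$ equal shows that $t_k\le1+O(\varepsilon)$.

An optimal restarted subspace contains $f=z\Phi/\omega$, for which $a=0$; normalize it so that $\|c\|=1$. It also contains $(u-u_0)f$ for every $u_0$. That function has constant term $\varepsilon\sum c_j$ and coefficients $(j-u_0)c_j$.

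Suppose $\widehat t_k$ stays bounded along a sequence $\varepsilon\to0$. Then $\sum c_j$ stays away from zero, and we may take $u_0=\sum jc_j/\sum c_j$. The good part of $(u-u_0)f$ is now $O(\varepsilon)$, which forces $(j-u_0)c_j=O(\varepsilon)$ for all $j$. Every limit point of $c$ thus has a single nonzero entry, and the squared ratio of the bad part of $f$ to its good part tends to $q$. Hence
$$\liminf_{\varepsilon\to0}\ \widehat t_k/t_k\ge\sqrt{k+1}.$$
Sensitivity of the good eigenvalues, which does not affect the asymptotic rates in [3], does affect the price of restarting.

## Conclusions

For normal matrices, the accuracy that an optimal polynomial restart must give up is governed by the geometry of the spectrum and by $m$:

- nothing is lost, for all starting vectors and step counts, precisely when a circle or line separates the good eigenvalues from the bad;
- for any spectrum, the tangent of the largest angle grows by at most $L_m$, which is of order $\sqrt m$ up to logarithms.

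For nonnormal matrices, separated numerical ranges give lossless restarts once the gap is small enough. In general the loss is unbounded.

We have not determined whether the logarithmic factor in Theorem 3.9 is needed. Our filters also depend on $k$ and on the subspace being sought, and we do not show how to find them during an iteration. Theorem 3.2 does show that, for Hermitian problems in exact arithmetic, any shortfall in the gap of a restarted method at a given step is due to its choice of shifts, provided complex shifts are allowed.
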